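\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cp}{cap}
\allowdisplaybreaks

\begin{document}

\title{Exponential Inequalities in Hilbert Spaces for Spatial Processes\\ with a Convex Past: the Exact Effective Sample Size\\ and Applications to Functional Kernel Regression}
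\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bounded Hilbert space-valued random fields on $\Z^N$, $N\ge2$, whose conditional mean at a single site is uniformly small given a distant half-space with normal in a set $V$. For every $V$, we determine the worst-case speed of large deviations on a cube of side $n$: up to constants, it is the length of the longest $V$-separated sequence in the cube. The speed is $n$ for finite $V$, which covers the cubic past of \cite{krebs}. It is $n^{(N+1)/2}$ if $V$ has interior points, which covers Euclidean balls, and no convex past gives more. If $V$ has interior points and the dependence decays exponentially, we prove a dimension-free Bernstein inequality on arbitrary finite sets $A$ with the optimal effective sample size $|A|^{(N+1)/(2N)}$. For such $V$ we also obtain a central limit theorem for real stationary ergodic fields under superpolynomial decay, and uniform rates in functional kernel regression with bounded responses under exponential decay.\medskip\\
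\noindent{\bf Keywords:} Bernstein inequality; Convex bodies; Effective sample size; Functional data; Spatial lattice processes; Weak dependence measures\\
\noindent{\bf MSC 2010:} Primary: 60E15; 60G60 Secondary: 52A20; 60F10; 62G08
\end{abstract}

This article determines how much information a spatial sample contains if we only know that the process cannot be extrapolated beyond a convex region of observation. The question comes from nonparametric statistics. Uniform rates for estimators, such as the functional kernel estimator of \cite{ferraty}, rest on exponential inequalities, and the sample size in the exponent limits the entropy that can be handled.

For time series, the coefficients of \cite{dedeckerprieur} only require that one future observation is hard to predict from the past. \cite{krebs} transfers this concept to $\Z^N$ under the name $\cC$-weak dependence, with a growing cube in the role of the past. His inequalities on a cube $I_n$ contain $|I_n|^{1/N}$ in place of $|I_n|$. He asks, for these and for his inequalities under $\alpha$-mixing, whether the root can be removed or whether additional assumptions are needed. We treat the first of these two concepts.

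Two extreme cases are understood. If one may condition on suitable non-convex sets which partly surround the site, and the coefficients decay fast enough, the full sample size is available. \cite{dedecker} uses the lexicographic past with a neighborhood of the site removed, and \cite{bcz} use a union of $N$ half-spaces. If one conditions on the $N$ coordinate half-spaces separately, the basic examples are orthomartingale differences. For commuting filtrations, \cite{giraudo} proves the optimal exponential inequality. His example, a product of $N$ independent sequences of signs, already shows that the $N$-th root is needed for a cubic past. The same example violates the central limit theorem; see \cite{volny} and \cite{glv} for the limit theory. We know of no result on the exponent for other convex pasts.

We show that the answer is governed by the curvature of the past. All fields are bounded, and no commutation of filtrations is assumed.
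\begin{enumerate}
\item For an arbitrary set $V$ of normal directions, the effective sample size of $I_n$ is of the order of a geometric quantity $L_V(n)$ (Theorem~\ref{T:ESS}). The upper bound on the deviation probabilities only needs coefficients which tend to zero. It is attained, for all $n$ at once, by one stationary field with exponentially decaying coefficients.
\item A polytope gives $|I_n|^{1/N}$ and a ball gives $|I_n|^{(N+1)/(2N)}$. Even if all convex sets are admitted as pasts, the latter exponent cannot be improved (Corollary~\ref{C:values}).
\item If $V$ has interior points and the decay is exponential, a sum over any set of $M$ sites exceeds $\epsilon M$ in norm, $0<\epsilon\le1$, with probability at most
\[
e^2\exp\Big(-c\min\Big\{\epsilon^2M,\ \frac{\epsilon M^{(N+1)/(2N)}}{\log^{3N/2}(e/\epsilon)}\Big\}\Big)
\]
(Corollary~\ref{C:tail}). There is no condition on the shape of the set or on the coordinates in the Hilbert space. Real stationary ergodic fields then satisfy the central limit theorem on cubes (Theorem~\ref{T:CLT}).
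\end{enumerate}
For example, in the plane the exponent rises from $1/2$ to $3/4$ when squares are replaced by discs. In every dimension it stays above $1/2$.

Several ingredients have classical models. The averaging over translates in Section~\ref{S:ESS} is a fractional cover in the sense of \cite{janson}, and the peeling is a geometric form of the degeneracy argument for graphs. The blocks in Section~\ref{S:Bernstein} combine entropic optimal transport with exponential random shifts as in \cite{mpx}. Their volume estimate is in the spirit of the cap coverings of \cite{baranylarman}.

The paper is organized as follows. Section~\ref{S:def} defines the dependence coefficient. Section~\ref{S:ESS} identifies the effective sample size for every $V$. Section~\ref{S:Bernstein} contains the Bernstein inequality and the central limit theorem. Section~\ref{S:appl} applies the inequality to functional kernel regression. The appendix states the results on martingales and log-concave densities that we use.

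\section{A dependence concept for spatial processes with a convex past}\label{S:def}

Let $N\ge2$ and put
\[
I_n=\{1,\dots,n\}^N,\qquad \gamma=\frac{N+1}{2N}.
\]
On $\R^N$ we write $x\cdot y$ for the inner product, $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm and $B(x,r)$ for a closed Euclidean ball. The cardinality of a finite set $A$ is $|A|$. Let $\cH$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a random variable $Y$, set $\|Y\|_p=(\E\|Y\|^p)^{1/p}$. Unless stated otherwise, the positive constants $c,C$ depend only on $N$, and they may change from line to line.

Let $(\cG_s:s\in\Z^N)$ be $\sigma$-algebras and let $\cF(I)=\sigma(\cG_s:s\in I)$. Throughout, $Z=(Z_s:s\in\Z^N)$ is an $\cH$-valued field such that $Z_s$ is $\cG_s$-measurable and $\|Z_s\|\le1$. It need not be stationary. We write $S(A)=\sum_{s\in A}Z_s$. For $v\in\R^N$ and $k\ge0$ let
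\[
H(s,v,k)=\{t\in\Z^N:(s-t)\cdot v\ge k\}.
\]
For a nonempty set $V$ of unit vectors and $k>0$, define
\begin{equation}\label{E:phi}
\phi_V(k)=\sup_{s\in\Z^N}\ \sup_{v\in V}\ \operatorname*{ess\,sup}\big\|\E[Z_s\mid\cF(H(s,v,k))]\big\|.
\end{equation}
This function is non-increasing and at most 1. If it tends to zero, the field is centered. The half-spaces enter one at a time, and only a single site is predicted. Three choices of $V$ are of particular interest.

\emph{Cubes.} The coefficient in \citet[Section~1]{krebs} conditions on $\{t:1\le|t|_\infty\le r\}$ and predicts at a site $s\in\N^N$ with $|s|_\infty=r+k$. This set lies in $H(s,e_i,k)$ for some coordinate vector $e_i$. So the coefficient is controlled by $\phi_V(k)$ with $V=\{e_1,\dots,e_N\}$.

\emph{Balls.} Suppose that the field is stationary and that the same definition is made with the Euclidean norm. Up to a shift of the argument, the resulting coefficient dominates $\phi_V$, where $V$ consists of the unit vectors with positive coordinates. Indeed, if $|s_m|\to\infty$ and $s_m/|s_m|\to v$, then $|s_m+t|-|s_m|\to t\cdot v$. So every finite subset of $H(0,v,k+1)$, translated by $s_m$, eventually lies in $B(0,|s_m|-k)$. Stationarity and martingale convergence give the claim.

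\emph{All convex sets.} If $V$ is the whole sphere, $\phi_V(k)$ bounds the conditional mean of $Z_s$ given the field on any convex set at distance at least $k$ from $s$.

We say that $V$ is \emph{curved} if it has an interior point relative to the unit sphere. This holds in the last two examples.

\section{Exponential inequalities for an arbitrary set of directions}\label{S:ESS}

Call $x_1,\dots,x_L\in\R^N$ a \emph{$V$-chain} if for every $j\ge2$ there is a $v_j\in V$ with
\[
(x_j-x_i)\cdot v_j\ge1\qquad\text{for all }i<j.
\]
Let $L_V(r)$ be the maximal length of a $V$-chain in $[0,r]^N$. It is finite because the points of a chain are at distance at least 1. The cube contains a segment of length $r$ in every direction, and subsequences of chains are chains. Hence
\begin{equation}\label{E:doubling}
L_V(r)>r\qquad\text{and}\qquad L_V(mr)\le m^NL_V(r)\quad\text{for integers }m\ge1.
\end{equation}
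For a nonempty compact convex set $K$ and a unit vector $v$, let $h_K(v)=\max_{x\in K}x\cdot v$ and
\[
\Cp(K,v,k)=\{x\in K:x\cdot v>h_K(v)-k\}.
\]
Long chains will give martingales, and bodies with large caps will give counterexamples. The next lemma shows that the two bounds meet.

\begin{lemma}\label{L:core}
For every $r>0$ there is a compact convex set $K\subseteq[0,r]^N$ such that $\vol\Cp(K,v,1)\ge r^N/L_V(r)$ for all $v\in V$.
\end{lemma}
\begin{proof}
Put $L=L_V(r)$ and suppose that there is no such set. Start from $K_0=[0,r]^N$. For $j=1,\dots,L$, choose $v_j\in V$ with $\vol\Cp(K_{j-1},v_j,1)<r^N/L$, and let $K_j$ be $K_{j-1}$ without this cap. Each $K_j$ is compact and convex, and $\vol K_j>r^N(1-j/L)\ge0$.

Let $y_j$ maximize $x\cdot v_j$ on $K_{j-1}$, and let $y_{L+1}\in K_L$. For $i>j$ we have $y_i\in K_j$, so $(y_j-y_i)\cdot v_j\ge1$. Thus $y_{L+1},y_L,\dots,y_1$ is a $V$-chain of length $L+1$, a contradiction.
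\end{proof}

\begin{theorem}\label{T:ESS}
Let $V$ be any nonempty set of unit vectors.
\begin{enumerate}
\item[(a)] For every field $Z$ with $\|Z_s\|\le1$ and all $n\ge1$, $k\ge1$, $\epsilon>0$,
\[
\p\Big(|I_n|^{-1}\|S(I_n)\|\ge\epsilon+\phi_V(k)\Big)\le2\exp\big(-c\,\epsilon^2k^{-N}L_V(n)\big).
\]
\item[(b)] There is a strictly stationary field $Z$ with values $\pm1$, which is a factor of an i.i.d.\ field, such that, with $\cG_s=\sigma(Z_s)$,
\[
\phi_V(k)\le e^{2-k/\sqrt N}\ \text{ for all }k>0\quad\text{and}\quad\p\big(Z_s=1\text{ for all }s\in I_n\big)\ge e^{-CL_V(n)}\ \text{ for all }n\ge1.
\]
\end{enumerate}
The constants depend only on $N$, and not on $V$.
\end{theorem}
\begin{proof}
(a) Let $m=\lceil k+\sqrt N\rceil$. Take a $V$-chain $x_1,\dots,x_L$ in $[0,n/m]^N$ with $L=L_V(n/m)\ge m^{-N}L_V(n)$. Round $mx_j$ down coordinatewise to $t_j\in\{0,\dots,n\}^N$. Then $(t_j-t_i)\cdot v_j\ge m-\sqrt N\ge k$ for $i<j$.

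For $z\in\{1-n,\dots,n\}^N$, put $Y_{z,j}=Z_{z+t_j}$ if $z+t_j\in I_n$, and $Y_{z,j}=0$ otherwise. Then $\sum_{z,j}Y_{z,j}=L\,S(I_n)$. Define
\[
T_z=\sum_{j=1}^L\Big(Y_{z,j}-\E\big[Y_{z,j}\mid\cF(\{z+t_1,\dots,z+t_{j-1}\})\big]\Big).
\]
Each conditional expectation has norm at most $\phi_V(k)$, and at most $Ln^N$ of them are nonzero. Therefore
\[
\|S(I_n)\|\le\phi_V(k)n^N+L^{-1}(2n)^N\,\overline T,
\]
where $\overline T$ is the average of the $(2n)^N$ variables $\|T_z\|$. Each $T_z$ is a sum of $L$ martingale differences bounded by 2. Integrating the tail bound of Lemma~\ref{L:Pinelis}(a) gives $\E\exp(\|T_z\|^2/(24L))\le2$. By convexity the same holds for $\overline T$. The event in (a) implies $\overline T\ge2^{-N}\epsilon L$, so its probability is at most $2\exp(-4^{-N}\epsilon^2L/24)$.

(b) \emph{Construction.} For $j\ge1$ let $r_j=2^j$ and $\lambda_j=L_V(r_j)/r_j^N$. Let $K_j$ be given by Lemma~\ref{L:core} with $r=r_j$, and put $D_j=K_j+B(0,r_j)\subseteq[-r_j,2r_j]^N$. If $v\in V$ and $0<k\le r_j$, then $\Cp(D_j,v,k)$ contains the disjoint sets $\Cp(K_j,v,1)+(r_j-i)v$ for $0\le i<\lfloor k\rfloor$. Hence
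\begin{equation}\label{E:capmass}
\lambda_j\vol\Cp(D_j,v,k)\ge\lfloor k\rfloor.
\end{equation}
All random objects introduced next are independent. Let $\Pi_j$ be a Poisson process on $\R^N$ with intensity $\lambda_j$, and set
\[
\xi_s^{(j)}=(-1)^{|\Pi_j\cap(s+D_j)|}.
\]
Each pair $(z,j)$ with $z\in\Z^N$ and $j\ge1$ is active with probability $r_j^{-N-1}$, and carries a fair sign $\sigma_{z,j}$. It covers $s$ if $|s-z|_\infty\le r_j$. The expected number of active pairs that cover a given site is finite.

Among the active pairs covering $s$, select those with the largest $j$, and among these the one with the lexicographically first $z$. Put $Z_s=\sigma_{z,j}\xi_s^{(j)}$ for the selected pair. If no active pair covers $s$, let $Z_s$ be a separate fair sign. This rule commutes with translations, so $Z$ is a stationary factor of an i.i.d.\ field.

\emph{Dependence.} Fix $s$, $v\in V$ and $k>0$, and condition on the set of active pairs. If $s$ is not covered, $Z_s$ is independent of all other sites. Otherwise let $(z,j)$ be the pair selected at $s$. If $k>2\sqrt Nr_j$, this pair covers no site of $H(s,v,k)$. The sign $\sigma_{z,j}$ then makes the conditional mean of $Z_s$ vanish.

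In the remaining case put $k'=k/(2\sqrt N)\le r_j$. The set $s+\Cp(D_j,v,k')$ is disjoint from $t+D_j$ for every $t\in H(s,v,k)$. Condition on everything except the points of $\Pi_j$ in this set. A Poisson variable $P$ with mean $\mu$ has $\E(-1)^P=e^{-2\mu}$. So by \eqref{E:capmass} the conditional mean of $Z_s$ has modulus at most $e^{-2\lfloor k'\rfloor}\le e^{2-k/\sqrt N}$.

\emph{Deviation.} Choose $j\ge1$ with $n\le r_j\le2n$, and let $z_0=(1,\dots,1)$. The field equals 1 on $I_n$ if the following three independent events occur.
\begin{itemize}
\item The pair $(z_0,j)$ is active and has sign $+1$. This has probability $r_j^{-N-1}/2$.
\item No other active pair $(z,i)$ with $i\ge j$ covers a site of $I_n$. This has probability at least $\prod_{i\ge j}(1-r_i^{-N-1})^{(3r_i)^N}\ge\exp(-2\cdot3^N)$.
\item $\Pi_j$ has no point in $I_n+D_j$. This has probability at least $\exp(-\lambda_j(4r_j)^N)\ge\exp(-8^NL_V(n))$.
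\end{itemize}
Since $L_V(n)>n$, the product is at least $e^{-CL_V(n)}$.
\end{proof}

Thus $L_V(n)$ is the effective sample size. It remains to compute it.

\begin{corollary}\label{C:values}
\begin{enumerate}
\item[(a)] If $V$ is finite, then $n<L_V(n)\le1+|V|(\sqrt Nn+1)$.
\item[(b)] For every $V$ we have $L_V(n)\le Cn^{(N+1)/2}$.
\item[(c)] If $V$ is curved, then $L_V(n)\ge c_Vn^{(N+1)/2}$ for some $c_V>0$.
\end{enumerate}
Consequently, for bounded fields with exponentially decaying coefficients, the worst-case speed of large deviations on $I_n$ is of order $|I_n|^{1/N}$ for finite $V$ and of order $|I_n|^\gamma$ for curved $V$.
\end{corollary}
\begin{proof}
(a) Along the indices $j$ with $v_j=v$, the numbers $x_j\cdot v$ increase by at least 1. They lie in an interval of length $\sqrt Nn$.

(b) A cap of depth 1 of a ball of radius $R\ge1$ has volume of order $R^{(N-1)/2}$. For a chain in $[0,n]^N$, consider the increasing sets $\operatorname{conv}(x_1,\dots,x_j)+B(0,n)\subseteq[-n,2n]^N$. The $j$-th set contains $x_j+\Cp(B(0,n),v_j,1)$, which is disjoint from the previous set. So $(L-1)\,cn^{(N-1)/2}\le(3n)^N$.

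(c) Let $v_0$ be an interior point of $V$, and let $z=-C_Vnv_0$. For large $C_V$, the directions from $z$ to all points of $[0,n]^N$ lie in $V$. Take $K$ from Lemma~\ref{L:core} with $r=n$, let $x$ be a point of $K$ farthest from $z$, and put $v=(x-z)/|x-z|$. Then $\Cp(K,v,1)\subseteq\Cp(B(z,|x-z|),v,1)$. Hence $n^N/L_V(n)\le C_V'n^{(N-1)/2}$.
\end{proof}

For $V=\{e_1,\dots,e_N\}$, the field of Theorem~\ref{T:ESS}(b) is $\cC$-weakly dependent for the Lipschitz pseudo-norm. So the root in \citet[Proposition~3.1]{krebs} cannot be removed, even for factors of i.i.d.\ fields. Intermediate shapes give intermediate exponents. If $V$ is the unit sphere of a coordinate subspace of dimension $m$, projection onto that subspace shows that $L_V(n)$ is of order $n^{(m+1)/2}$.

\section{Exponential inequalities for a curved past}\label{S:Bernstein}

Theorem~\ref{T:ESS}(a) is restricted to cubes and does not detect fluctuations of the order $|I_n|^{1/2}$. For curved $V$ we remove both limitations. We first arrange a fixed proportion of an arbitrary set in small blocks, each of which is separated by a hyperplane from its predecessors. It is convenient to work with normals that are not of unit length.

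\begin{lemma}\label{L:blocks}
Let $A\subseteq\Z^N$ have $M\ge1$ elements, and let $U=B(v_0,\rho)$ with $0<\rho\le1$. There is a random finite sequence of disjoint subsets $B_1,B_2,\dots$ of $A$ such that
\begin{enumerate}
\item[(i)] every $s\in A$ belongs to $\bigcup_jB_j$ with probability at least $c$;
\item[(ii)] $|B_j|\le b:=C\rho^{-(N+1)/2}M^{1-\gamma}$ for all $j$;
\item[(iii)] for every $j$ there is a $v_j\in U$ with $B_1\cup\dots\cup B_{j-1}\subseteq H(s,v_j,1)$ for all $s\in B_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a family of densities.} Let $Q=B(0,\rho/4)$. For $u\in\R^A$ put
\[
\psi_u(q)=\log\sum_{t\in A}e^{q\cdot t-u_t},\qquad F(u)=\frac M{\vol Q}\int_Q\psi_u(q)\,dq+\sum_{t\in A}u_t.
\]
The function $F$ is smooth and does not change if the same constant is added to all $u_t$. Moreover, $F(u)-\sum_t(u_t-\min u)$ is bounded from below. So $F$ has a minimizer $u$, and we write $\psi=\psi_u$. The first-order conditions say that
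\[
f_t(q)=\frac M{\vol Q}\,e^{q\cdot t-u_t-\psi(q)}\,\mathbf 1_Q(q),\qquad t\in A,
\]
are probability densities. They are log-concave because $\psi$ is convex, and $\sum_tf_t=M/\vol Q$ on $Q$. By Lemma~\ref{L:logconcave} there are points $m_t$ and centered ellipsoids $E_t$ with
\begin{equation}\label{E:ellipsoid}
f_t\ge c_*/\vol E_t\quad\text{on }m_t+2E_t,
\end{equation}
where $c_*>0$ depends only on $N$. In particular $m_t+2E_t\subseteq Q$, so $E_t\subseteq B(0,1)$.

\emph{Step 2: counting.} For $q\in Q$ let $T(q)=\{t\in A:q\in m_t+E_t\}$. We claim that
\begin{equation}\label{E:count}
|T(q)|\le C(M\rho^{-N})^{1/2}.
\end{equation}
Assume that $T=T(q)$ is not empty. By \eqref{E:ellipsoid} we have $\sum_{t\in T}c_*/\vol E_t\le M/\vol Q$. So there is a $t_0\in T$ such that $E=E_{t_0}$ satisfies $\vol E\ge c_*|T|\vol Q/M$.

Let $t\in T$ and $h=t-t_0$. Then
\[
f_t(y)=J^{-1}f_{t_0}(y)e^{h\cdot(y-q)},\qquad\text{where }J=\int f_{t_0}(y)e^{h\cdot(y-q)}\,dy.
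\]
The $f_t$-mass of $\{y:h\cdot(y-q)\le0\}$ is at most $1/J$. It is at least $c_*/2$, because this set contains half of $q+E_t\subseteq m_t+2E_t$. Hence $J\le2/c_*$. On the other hand, \eqref{E:ellipsoid} for $t_0$ gives
\[
J\ge\frac{c_*}{\vol E}\int_Ee^{h\cdot y}\,dy\ge\frac{c_*}{\vol E}\int_E(h\cdot y)_+\,dy=c\max_{y\in E}h\cdot y.
\]
So $T-t_0\subseteq CE^\circ$, where $E^\circ$ is the polar ellipsoid. Since $E^\circ\supseteq B(0,1)$, the number of lattice points in $CE^\circ$ is at most a constant times $\vol E^\circ=(\vol B(0,1))^2/\vol E$. Thus $|T|\le CM/(|T|\vol Q)$, which is \eqref{E:count}.

\emph{Step 3: cells.} Take a Poisson process on $Q\times\R$ with intensity $e^{-y}\,dq\,dy$. The score of an atom $(q,y)$ at a site $s$ is $q\cdot s-\psi(q)+y$. For fixed $s$, the pairs formed by $q$ and the score $z$ are a Poisson process with intensity proportional to $f_s(q)e^{-z}\,dq\,dz$. Hence there is almost surely a unique atom with the highest score. Its position $q(s)$ has density $f_s$ and is independent of the scores. The gap between the two highest scores is standard exponential.

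Call $s$ \emph{good} if this gap is at least 1 and $s\in T(q(s))$. This has probability at least $c_*/e$. A \emph{cell} is the set of good sites with a common highest atom. Its size is bounded by \eqref{E:count}.

Independently, choose $w$ uniformly in $B(v_0/2,\rho/4)$. Let $g(s)$ be the highest score at $s$ plus $w\cdot s$. Evaluating the highest atom of $s$ at $t$, we find for good $s$ and $t$
\begin{equation}\label{E:margin}
(q(s)+w)\cdot(s-t)\ \begin{cases}=g(s)-g(t)&\text{if $s,t$ are in the same cell,}\\ \ge g(s)-g(t)+1&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 4: blocks.} Let $\beta$ be independent and uniform on $[0,1]$. Keep a good site $s$ if the fractional part of $g(s)+\beta$ is less than $1/2$, and call the integer part its level. A block consists of the kept sites with a given cell and a given level. Order the blocks by level, and arbitrarily within a level.

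Let $t$ be in an earlier block than $s$. Either its level is lower, and then $g(s)-g(t)>1/2$, or it lies in another cell and $g(s)-g(t)>-1/2$. In both cases \eqref{E:margin} gives $2(q(s)+w)\cdot(s-t)\ge1$. As $2(q(s)+w)\in U$, this proves (iii).

Finally, condition on the Poisson process, and let $s$ be a good site with cell $T'$. A site $t\in T'\setminus\{s\}$ can share its block only if $|(q(s)+w)\cdot(s-t)|<1/2$. This has probability at most $C/(\rho|s-t|)$. The $i$-th nearest lattice point to $s$ is at distance at least $ci^{1/N}$. Hence the expected size of the block of $s$ is at most
\[
1+C\rho^{-1}|T'|^{1-1/N}\le C\rho^{-(N+1)/2}M^{(N-1)/(2N)}=b/4,
\]
if the constant in $b$ is large enough. So $s$ is kept with conditional probability $1/2$, and it lies in a block of more than $b$ sites with conditional probability at most $1/4$. Discarding these large blocks gives (ii), and (i) holds with $c=c_*/(4e)$.
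\end{proof}

The block sums form an approximate martingale. We control its quadratic variation by showing that products of two distant values form a field of the same kind, for a smaller ball of directions. This is the second place where curvature is used.

Let $U\subseteq\R^N$ be a ball and $\epsilon\ge0$. Call a field $Y$ with values in $\cH$ or $\R$ \emph{$(U,\epsilon)$-admissible} if, for all $s\in\Z^N$ and $v\in U$,
\[
\|Y_s\|\le1,\qquad Y_s\text{ is }\cF(H(s,v,0))\text{-measurable},\qquad\big\|\E[Y_s\mid\cF(H(s,v,1))]\big\|\le\epsilon\quad a.s.
\]
This property is preserved under multiplication by deterministic weights in $[-1,1]$. We say that $t$ is \emph{behind} $s$ for $U$ if $(s-t)\cdot v\ge1$ for all $v\in U$.

\begin{lemma}\label{L:products}
A ball $U$ of radius $\rho>0$ contains $2N$ balls $U'$ of radius $\rho/(4\sqrt N)$ with the following properties.
\begin{enumerate}
\item[(a)] If $|s-t|_\infty\ge4/\rho$, then one of the two sites is behind the other for one of the balls $U'$.
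\item[(b)] Let $Y$ be $(U,\epsilon)$-admissible and fix $U'$. For each $s$ choose at most one site $t(s)$ behind $s$ for $U'$. Put $Y_s'=\langle Y_s,Y_{t(s)}\rangle$, and $Y'_s=0$ if no site was chosen. Then $Y'$ is $(U',\epsilon)$-admissible and $|Y_s'|\le\|Y_s\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_0$ be the center of $U$, and use the centers $v_0\pm\rho e_i/2$. Name the sites so that $h=s-t$ satisfies $h\cdot v_0\ge0$. Choose $i$ and the sign so that $\pm h_i=|h|_\infty$. On the corresponding ball,
\[
h\cdot v\ge\frac{\rho|h|_\infty}2-\frac{\rho|h|}{4\sqrt N}\ge\frac{\rho|h|_\infty}4\ge1.
\]
For (b), let $v\in U'$. Then $H(t(s),v,0)\subseteq H(s,v,1)$. So $Y_{t(s)}$ is $\cF(H(s,v,1))$-measurable and can be taken out of the conditional expectation.
\end{proof}

\begin{proposition}\label{P:moment}
Let $Y$ be $(U,\epsilon)$-admissible for a ball $U$ of radius $\rho\le1$. Let $A\subseteq\Z^N$ have $M$ elements, let $p\ge2$, and let $\big\|\sum_{s\in A}\|Y_s\|^2\big\|_p\le W$. Then
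\[
\Big\|\sum_{s\in A}Y_s\Big\|_p\le C\,G(\rho),\qquad\text{where }G(\rho)=\epsilon M+\sqrt{p\rho^{-N}W}+p\rho^{-(N+1)/2}M^{1-\gamma}.
\]
\end{proposition}
\begin{proof}
Fix $A$, $p$, $\epsilon$ and $W$. Let $\Gamma$ be the supremum of $\|\sum_{s\in A}Y_s\|_p/G(\rho)$ over all $\rho\le1$, all balls $U$ of radius $\rho$ and all fields $Y$ which satisfy the hypotheses. Then $\Gamma\le M<\infty$.

Take such a field, and draw the blocks of Lemma~\ref{L:blocks} on a separate probability space. Let $\pi_s\ge c$ be the probability in (i), and put $a_s=c/\pi_s\le1$. Then $c\sum_{s\in A}Y_s$ is the average of $\sum_jD_j$ over the realizations of the blocks, where $D_j=\sum_{s\in B_j}a_sY_s$.

Fix a realization and let $\cA_j=\sigma(Y_s:s\in B_1\cup\dots\cup B_j)$. By (iii) and the measurability condition, $\cA_{j-1}\subseteq\cF(H(s,v_j,1))$ for $s\in B_j$. So $\|\E[D_j\mid\cA_{j-1}]\|\le\epsilon|B_j|$. Also $\|D_j\|\le b$. Lemma~\ref{L:realized} now gives
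\begin{equation}\label{E:step}
\Big\|\sum_{s\in A}Y_s\Big\|_p\le C\max\Big(\epsilon M+pb+\sqrt{p\|R\|_p}\Big),\qquad R=\sum_j\sum_{s,t\in B_j}a_sa_t\langle Y_s,Y_t\rangle,
\end{equation}
where the maximum is over the realizations.

Call a pair in $R$ \emph{near} if $|s-t|_\infty<4/\rho$, and \emph{far} otherwise. The near pairs contribute at most $(9/\rho)^N\sum_{s\in A}\|Y_s\|^2$ in modulus. To each unordered far pair assign an orientation and a ball $U'$ by Lemma~\ref{L:products}(a). For each $U'$, every site has at most $b$ partners behind it. Enumerating them, we write the contribution of the far pairs as twice a sum of at most $2Nb$ sums $\sum_{s\in A}Y_s'$, with $Y'$ as in Lemma~\ref{L:products}(b). Each $Y'$ is one of the fields in the definition of $\Gamma$, and $G(\rho/(4\sqrt N))\le CG(\rho)$. Therefore
\[
\|R\|_p\le C\big(\rho^{-N}W+b\,\Gamma\,G(\rho)\big).
\]
Insert this in \eqref{E:step} and use $pb\le CG(\rho)$. We obtain $\|\sum_{s\in A}Y_s\|_p\le C(1+\sqrt\Gamma)G(\rho)$. Hence $\Gamma\le C(1+\sqrt\Gamma)$, and $\Gamma$ is bounded by a constant which depends only on $N$.
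\end{proof}

For the rest of the paper $V$ is curved, and constants may also depend on $V$. Fix a ball $U_0\subseteq B(0,1)\setminus\{0\}$ of radius $\eta$ such that $v/|v|\in V$ for all $v\in U_0$. For $v\in U_0$ and $k>0$ we have $H(s,v/k,1)\subseteq H(s,v/|v|,k)$. Thus
\begin{equation}\label{E:adm}
Z\text{ is }(U_0/k,\ \phi_V(k))\text{-admissible for every }k>0.
\end{equation}

\begin{theorem}\label{T:Bernstein}
Let $V$ be curved and $\|Z_s\|\le1$. Let $A\subseteq\Z^N$ be any set of $M$ sites, and let $k\ge1$ and $p\ge2$.
\begin{enumerate}
\item[(a)] With $W=\big\|\sum_{s\in A}\|Z_s\|^2\big\|_p\le M$,
\[
\|S(A)\|_p\le C\Big(\phi_V(k)M+\sqrt{pk^NW}+pk^{(N+1)/2}M^{1-\gamma}\Big).
\]
\item[(b)] If $\sigma^2=1+\sum_{j\ge1}j^{N-1}\phi_V(j)$ is finite, then
\[
\|S(A)\|_p\le C\Big(\phi_V(k)M+\sigma\sqrt{pM}+pk^{3N/2}M^{1-\gamma}\Big).
\]
\end{enumerate}
The constant depends only on $N$ and $V$.
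\end{theorem}
\begin{proof}
Part (a) follows from \eqref{E:adm} and Proposition~\ref{P:moment} with $\rho=\eta/k$.

For (b), let $h\in\Z^N$ with $|h|_\infty=j\ge1$. Use \eqref{E:adm} with $\eta j/4$ in place of $k$, so that the ball has radius $4/j$. Replacing $h$ by $-h$ and reindexing if necessary, Lemma~\ref{L:products} shows that $\langle Z_s,Z_{s-h}\rangle$ is admissible for a ball of radius $1/(\sqrt Nj)$. By Proposition~\ref{P:moment}, for any deterministic weights $|\theta_s|\le1$,
\begin{equation}\label{E:near}
\Big\|\sum_{s\in A}\theta_s\langle Z_s,Z_{s-h}\rangle\Big\|_p\le C\Big(\phi_V(\eta j/4)M+\sqrt{pj^NM}+pj^{(N+1)/2}M^{1-\gamma}\Big).
\end{equation}
Now apply \eqref{E:step} to $Z$ with $\rho=\eta/k$. Put $m=k^NM^{1-\gamma}$ and $\Theta=\sqrt{pk^NM}+pm$, and note that $b\le Cm$ and $k^N\le m$.

The diagonal of $R$ is at most $M$. Sum \eqref{E:near} over $1\le|h|_\infty<4k/\eta$ and use the monotonicity of $\phi_V$. This bounds the $p$-norm of the other near pairs by $C(\sigma^2M+k^N\Theta)$. By Proposition~\ref{P:moment}, the far pairs have $p$-norm at most $Cb(\phi_V(k)M+\Theta)$. Hence
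\begin{align*}
p\|R\|_p&\le C\Big(p\sigma^2M+pm\,\phi_V(k)M+pmk^{N/2}\sqrt{pM}+(pm)^2\Big)\\
&\le C\Big(\phi_V(k)M+\sigma\sqrt{pM}+pmk^{N/2}\Big)^2,
\end{align*}
and (b) follows from \eqref{E:step}.
\end{proof}

\begin{corollary}\label{C:tail}
Let $V$ be curved and $\|Z_s\|\le1$. Let $A\subseteq\Z^N$ be any set of $M$ sites, and let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] If $\phi_V(k)\to0$, then $\p(\|S(A)\|\ge\epsilon M)\le e^2\exp(-c_\epsilon M^\gamma)$, where $c_\epsilon>0$ depends only on $N,V,\phi_V$ and $\epsilon$.
\item[(b)] If $\phi_V(k)\le c_0e^{-c_1k}$, then there is a $c>0$, depending only on $N,V,c_0,c_1$, such that
\[
\p\big(\|S(A)\|\ge\epsilon M\big)\le e^2\exp\Big(-c\min\Big\{\epsilon^2M,\ \frac{\epsilon M^\gamma}{\log^{3N/2}(e/\epsilon)}\Big\}\Big).
\]
If $\phi_V(k_0)=0$ for some $k_0$, the logarithm can be omitted, and $c$ depends on $k_0$.
\end{enumerate}
In neither statement can $\gamma$ be replaced by a larger exponent.
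\end{corollary}
\begin{proof}
By Markov's inequality, the probability is at most $e^{-p}$ whenever $\|S(A)\|_p\le\epsilon M/e$. In Theorem~\ref{T:Bernstein}, choose $k$ with $C\phi_V(k)\le\epsilon/(3e)$. In (b) one can take $k$ of order $\log(e/\epsilon)$, or $k=\max(k_0,1)$. Then choose the largest $p$ for which each of the other two terms, multiplied by $C$, is at most $\epsilon M/(3e)$. If this $p$ is less than 2, the factor $e^2$ makes the bound trivial. Optimality follows from Theorem~\ref{T:ESS}(b) and Corollary~\ref{C:values}(b).
\end{proof}

By (a), cubes are, up to constants, the least favorable observation sets. By (b), the bound has the same form as for independent data down to probabilities $\exp(-cM^{1/N}/\log^{3N}M)$.

The difference between flat and curved pasts is also visible in the limit law. Let $Z_s=\prod_{i=1}^N\zeta^{(i)}_{s_i}$ with independent fair signs $\zeta^{(i)}_j$. This field is stationary and ergodic, and $\phi_V(1)=0$ for $V=\{e_1,\dots,e_N\}$. Yet $|I_n|^{-1/2}S(I_n)$ converges to a product of $N$ independent normal variables. A curved set of directions, however small, excludes this.

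\begin{theorem}\label{T:CLT}
Let $V$ be curved. Let $Z$ be real-valued, bounded by 1, strictly stationary and ergodic, and assume that $k^a\phi_V(k)\to0$ for every $a>0$. Then $|I_n|^{-1/2}S(I_n)$ converges in distribution to the centered normal law with variance $\tau^2=\sum_{h\in\Z^N}\E[Z_0Z_h]$.
\end{theorem}
\begin{proof}
Constants may now depend on $\phi_V$. By \eqref{E:adm} and Lemma~\ref{L:products}, $|\E[Z_0Z_h]|\le\phi_V(\eta|h|_\infty/4)$ for $h\ne0$, so the series converges absolutely. Theorem~\ref{T:Bernstein}(b) with $k=|B|^{1/(3N^2)}$ gives
\begin{equation}\label{E:four}
\|S(B)\|_4\le C|B|^{1/2}\qquad\text{for every finite }B\subseteq\Z^N.
\end{equation}
Put $M=n^N$ and $k=n^{1/(4N)}$, and fix $v\in V$. Consider the slabs
\[
B_j=\{s\in I_n:0\le s\cdot v-j(k^2+k)<k^2\},\qquad j\in\Z.
\]
They satisfy $|B_j|\le Ck^2n^{N-1}$ and omit $o(M)$ sites, which are negligible by \eqref{E:four}. Let $D_j=S(B_j)$. Centering $D_j$ at its conditional mean given the earlier slabs changes it by at most $\phi_V(k)|B_j|$. This is negligible for both $\sum_jD_j$ and $\sum_jD_j^2$. Moreover $\sum_j\E D_j^4=o(M^2)$ by \eqref{E:four}. By the martingale central limit theorem \citep[Theorem~3.2]{hallheyde}, it suffices to show that $M^{-1}\sum_jD_j^2\to\tau^2$ in probability.

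Write $\sum_jD_j^2=\sum_hT_h$, where $T_h$ is the sum of $Z_sZ_{s-h}$ over those $s$ for which $s$ and $s-h$ lie in the same slab. For fixed $h$, all but $o(M)$ sites of $I_n$ have this property. So $T_h/M\to\E[Z_0Z_h]$ in $L^1$ by the ergodic theorem. By \eqref{E:near} with $p=2$,
\[
\sum_{j_0<|h|_\infty<4k/\eta}\|T_h\|_2\le CM\sum_{j>j_0}j^{N-1}\phi_V(\eta j/4)+Ck^{2N}M^{1/2}.
\]
The last term is $o(M)$, and the series is small for large $j_0$.

The remaining pairs are far for $U_0/k$. Their contribution is twice a sum of $2N$ terms $\sum_sY_s$, one for each ball $U'$. Here $Y_s=Z_sS(P_s)$, and $P_s$ is a set of sites in the slab of $s$ which are behind $s$ for $U'$. By \eqref{E:four}, $\E Y_s^2\le Ck^2n^{N-1}$. The field $Y/M$ is $(U',\phi_V(k))$-admissible. So Lemma~\ref{L:products}, applied to $U'$, gives $|\E[Y_sY_t]|\le M^2\phi_V(k)$ for $|s-t|_\infty\ge Ck$. Therefore
\[
\E\Big(\sum_sY_s\Big)^2\le Ck^{N+2}n^{2N-1}+M^4\phi_V(k)=o(M^2),
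\]
which completes the proof.
\end{proof}

\section{Applications in the functional kernel regression model}\label{S:appl}

Let $((X_s,Y_s):s\in\Z^N)$ be strictly stationary. The $X_s$ take values in a pseudo-metric space $(\cS,d)$, the $Y_s$ take values in $\cH$, and $\cG_s=\sigma(X_s,Y_s)$. We estimate $\Psi(x)=\E[Y_0\mid X_0=x]$ by
\[
\hat\Psi_h(x)=\frac{\sum_{s\in I_n}Y_sK_s(x)}{\sum_{s\in I_n}K_s(x)},\qquad K_s(x)=K\big(d(X_s,x)/h\big),
\]
under the following conditions.
\begin{enumerate}
\item $\|Y_s\|\le1$, and $\Psi$ is H\"older continuous of order $r\in(0,1]$ with respect to $d$.
\item $K:[0,\infty)\to[0,1]$ is Lipschitz continuous and vanishes on $[1,\infty)$.
\item There are a curved set $V$ and constants $c_0,c_1>0$ with the following property. For every Lipschitz function $g:\cS\to[0,1]$, the centered versions of the fields $g(X_s)$ and $Y_sg(X_s)/2$ satisfy $\phi_V(k)\le c_0(1+\operatorname{Lip}g)e^{-c_1k}$.
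\end{enumerate}
Condition 3 is a form of $\cC$-weak dependence with a curved past.

Let $\cK_n\subseteq\cS$ be totally bounded sets, which may grow with $n$, and let $\delta_n>0$. Put $\mu(x)=\E K_0(x)$ and $\mu_n=\inf_{x\in\cK_n}\mu(x)$. Let $\cE_n$ be $\log n$ plus the logarithm of the minimal size of a $\delta_n$-net in $\cK_n$.

\begin{theorem}\label{T:regression}
Let Conditions 1--3 hold, let $h=h_n\in[n^{-N},1]$, and assume that $\mu_n>0$ and
\[
\Delta_n=(\log n)^N\bigg(\sqrt{\frac{\cE_n}{|I_n|\,\mu_n}}+\frac{\cE_n}{|I_n|^\gamma\mu_n}\bigg)+\frac{\delta_n}{h\mu_n}\longrightarrow0.
\]
Then $\sup_{x\in\cK_n}\|\hat\Psi_h(x)-\Psi(x)\|=O(h^r+\Delta_n)$ almost surely.
\end{theorem}
\begin{proof}
Constants may depend on the quantities in Conditions 1--3. Put $M=|I_n|$, fix $x\in\cK_n$, and let
\[
T=\sum_{s\in I_n}\big(K_s(x)-\mu(x)\big),\qquad T'=\frac12\sum_{s\in I_n}\big(Y_sK_s(x)-\E[Y_0K_0(x)]\big).
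\]
The function $K(d(\cdot,x)/h)$ has Lipschitz constant at most $Cn^N$. So for $k=C\log n$, both fields satisfy $\phi_V(k)M\le1$. In both sums, the squared norm of the $s$-th term is at most $2K_s(x)+2\mu(x)$. Theorem~\ref{T:Bernstein}(a) thus yields
\[
\|T\|_p+\|T'\|_p\le C\Big(\sqrt{pk^N\big(M\mu(x)+\|T\|_p\big)}+pk^NM^{1-\gamma}\Big).
\]
Absorbing $\|T\|_p$ on the left, we get $\|T\|_p+\|T'\|_p\le C(\sqrt{pk^NM\mu(x)}+pk^NM^{1-\gamma})$.

Take $p=2\cE_n$. By Markov's inequality, $|T|+\|T'\|\le C\Delta_nM\mu(x)$ holds at all points of the net, outside an event of probability at most $2n^{-2}$. Moving $x$ by at most $\delta_n$ changes each $K_s(x)$, and $\mu(x)$, by at most $C\delta_n/h\le C\Delta_n\mu_n$. By the Borel--Cantelli lemma, almost surely the bound holds on all of $\cK_n$ for large $n$, with a larger constant. Hence $\hat\Psi_h(x)$ is within $C\Delta_n$ of $\E[Y_0K_0(x)]/\mu(x)$. This vector is within $Ch^r$ of $\Psi(x)$ by Conditions 1 and 2.
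\end{proof}

For comparison with \cite{krebs}, let $\cK_n$ be a fixed ball of Lipschitz functions on a compact convex subset of $\R^m$, and let $d$ be dominated by the $L^2$-norm. Then $\cE_n\le\log n+C\delta_n^{-m}$ \citep[Theorem~2.7.1]{vdvw}. The choice $\delta_n=|I_n|^{-\beta}$ gives the rate
\[
O(h^r)+O\bigg(\frac{(\log n)^N}{|I_n|^\beta\,h\,\mu_n}\bigg),\qquad\beta=\min\Big\{\frac1{m+2},\ \frac\gamma{m+1}\Big\},
\]
provided that the second term tends to zero. We have $\beta>1/(2m+2)$ in every lattice dimension. For curves ($m=1$) and $N\le3$ we get $\beta=1/3$, which is what this covering argument gives for independent data. The corresponding exponent in \cite{krebs} is $1/(N(4m+1))$. His result assumes only a cubic past with summable coefficients, and it allows unbounded responses.

To conclude, we point out what remains open. Corollary~\ref{C:tail}(b) has the right order for fixed $\epsilon$, and also in the range where the term $\epsilon^2M$ is the smaller one. Between these ranges we have not determined the exact dependence on $\epsilon$, and we do not claim that the logarithmic factor is necessary. The $\alpha$-mixing part of the question in \cite{krebs} is not addressed here.

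\appendix
\section{Appendix}

\begin{lemma}[\citealp{pinelis}, Theorems 3.5 and 4.1]\label{L:Pinelis}
Let $d_1,\dots,d_L$ be $\cH$-valued martingale differences for a filtration $(\cA_j)$, with $\|d_j\|\le b$.
\begin{enumerate}
\item[(a)] $\p(\|\sum_jd_j\|\ge u)\le2\exp(-u^2/(2Lb^2))$ for $u>0$.
\item[(b)] For $p\ge2$ and an absolute constant $C$,
\[
\Big\|\sum_jd_j\Big\|_p\le C\Big(pb+\sqrt p\,\Big\|\Big(\sum_j\E[\|d_j\|^2\mid\cA_{j-1}]\Big)^{1/2}\Big\|_p\Big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L:realized}
Let $D_1,\dots,D_L$ be $\cH$-valued and adapted to $(\cA_j)$, with $\|D_j\|\le b$, and let $R=\sum_j\|D_j\|^2$. Then for $p\ge2$ and an absolute constant $C$,
\[
\Big\|\sum_j\big(D_j-\E[D_j\mid\cA_{j-1}]\big)\Big\|_p\le C\Big(pb+\sqrt{p\|R\|_p}\Big).
\]
\end{lemma}
\begin{proof}
Let $\tilde R=\sum_j\E[\|D_j\|^2\mid\cA_{j-1}]$. By Lemma~\ref{L:Pinelis}(b), the left-hand side is at most $C(pb+(p\|\tilde R\|_p)^{1/2})$. The martingale $R-\tilde R$ has increments bounded by $b^2$, and the sum of their conditional variances is at most $b^2\tilde R$. A second application gives
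\[
\|\tilde R\|_p\le\|R\|_p+C\big(pb^2+b(p\|\tilde R\|_p)^{1/2}\big).
\]
Hence $\|\tilde R\|_p\le2\|R\|_p+Cpb^2$.
\end{proof}

\begin{lemma}[\citealp{lv}, Theorem 5.14]\label{L:logconcave}
A log-concave probability density on $\R^N$ with mean zero and identity covariance is bounded from below on $B(0,1/9)$ by a positive constant that depends only on $N$. By an affine change of variables, every log-concave probability density $f$ therefore admits a point $m$ and a centered ellipsoid $E$ such that $f\ge c_*/\vol E$ on $m+2E$, where $c_*>0$ depends only on $N$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem[B\'ar\'any and Larman(1988)]{baranylarman} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 274--291, 1988.
\bibitem[Blanchard et al.(2023)]{bcz} G. Blanchard, A. Carpentier and O. Zadorozhnyi. Moment inequalities for sums of weakly dependent random fields. arXiv:2306.16403, 2023.
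\bibitem[Dedecker(2001)]{dedecker} J. Dedecker. Exponential inequalities and functional central limit theorems for random fields. \emph{ESAIM Probab. Stat.} 5, 77--104, 2001.
\bibitem[Dedecker and Prieur(2005)]{dedeckerprieur} J. Dedecker and C. Prieur. New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields} 132, 203--236, 2005.
\bibitem[Ferraty and Vieu(2004)]{ferraty} F. Ferraty and P. Vieu. Nonparametric models for functional data, with application in regression, time series prediction and curve discrimination. \emph{J. Nonparametr. Stat.} 16, 111--125, 2004.
\bibitem[Giraudo(2021)]{giraudo} D. Giraudo. An exponential inequality for orthomartingale difference random fields and some applications. arXiv:2106.13128, 2021.
\bibitem[Giraudo et al.(2024)]{glv} D. Giraudo, E. Lesigne and D. Voln\'y. What can be the limit in the CLT for a field of martingale differences? arXiv:2405.14447, 2024.
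\bibitem[Hall and Heyde(1980)]{hallheyde} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Janson(2004)]{janson} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248, 2004.
\bibitem[Krebs(2017)]{krebs} J. T. N. Krebs. A note on exponential inequalities in Hilbert spaces for spatial processes with applications to the functional kernel regression model. arXiv:1708.08505, 2017.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358, 2007.
\bibitem[Miller et al.(2013)]{mpx} G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. \emph{Proc. 25th ACM SPAA}, 196--203, 2013.
\bibitem[Pinelis(1994)]{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706, 1994.
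\bibitem[van der Vaart and Wellner(1996)]{vdvw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Voln\'y(2015)]{volny} D. Voln\'y. A central limit theorem for fields of martingale differences. arXiv:1504.02439, 2015.
\end{thebibliography}

\end{document}
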